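\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pois}{\operatorname{Poisson}}
\title{A short proof of the upper bound 4.268\\ for the random 3-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Vorobyev's theorem that
$\lfloor4.268n\rfloor$ random 3-clauses on $n$ variables are, with high
probability, not simultaneously satisfiable. Earlier proofs estimate the
expected minimum number of violated clauses, apply a concentration
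inequality, and rely on a computer calculation.

We bound the probability of satisfiability directly, by interpolating a
fractional moment. The argument has no temperature, no violation count,
and no concentration step. It leads to a known criterion of Achlioptas
and Vorobyev, which we verify at density 4.268 with an eight-row table
that can be checked on a pocket calculator.
\end{abstract}

\section{Introduction}
Let $F_n(\alpha)$ be the conjunction of $\lfloor\alpha n\rfloor$
independent random clauses on $n$ Boolean variables. Each clause is on a
uniformly chosen set of three variables, with independent fair signs.
The parameter $\alpha$ is the \emph{density}.

By a theorem of Friedgut~\cite{Friedgut}, the passage from satisfiable to
unsatisfiable formulas takes place in a window of densities of vanishing
width. Carenini~\cite{Carenini} recently showed that this window converges
to a point, the \emph{satisfiability threshold}. Vorobyev~\cite{V} proved
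that the threshold is at most $4.268$. We give a simpler proof of his
theorem, in the following form.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for all sufficiently large $n$, the
formula $F_n(4.268)$ is satisfiable with probability at most $e^{-cn}$.
In particular, it is unsatisfiable with probability tending to one.
\end{theorem}

\paragraph{Bounds on the threshold.}
Refinements of the first-moment method gave the upper bound
$4.4898$~\cite{DKMP}, well above the value of about $4.267$ predicted by
the cavity method~\cite{MMZ}. Ding, Sly, and Sun~\cite{DSS} confirmed the
cavity prediction for $k$-SAT with large $k$. After the bound $4.268$
appeared, Achlioptas and Vorobyev showed that the prediction is an upper
bound for every $k\geq3$~\cite{AV1}, and then that it is exact~\cite{AV2}.
For $k=3$ their value is $4.266784\ldots$. These results imply
Theorem~\ref{thm:main}, including the exponential decay, so our
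contribution is the proof alone.

\paragraph{Approach.}
Like~\cite{V,AV1,AV2}, we use the interpolation method of Franz and
Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}, which exchanges
clauses for random constraints on single variables. Our closest
predecessors are~\cite{V} and~\cite{AV2}. From~\cite{V}, which builds on
Achlioptas and Menchaca-M\'endez~\cite{AMM} and on Lelarge and
Oulamara~\cite{LO}, we take the constraints switched on by coins, the
cubic inequality, and the series $S$ below, with its evaluation by
Poisson moments. The sufficient condition for unsatisfiability that we
reach, $\alpha>\frac{32}{27}(T/S)^2$, is that
of~\cite[Theorem~1.1(ii)]{AV2}. We prove everything that we use.

Two changes shorten the argument. First, we keep all constraints hard
and interpolate a small positive power of the probability that they can
be satisfied. At one end of the interpolation, the expectation of this
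power is exactly the probability that a random formula is satisfiable.
There is no need to count violated clauses or to prove concentration.
The idea combines two older ones. Bayati, Gamarnik, and Tetali~\cite{BGT}
interpolated the probability of satisfiability, using frozen variables,
to compare formulas of different sizes. Talagrand~\cite{Talagrand}
interpolated powers of a spin-glass partition function.

Second, we complete a square in the slowly converging series $S$.
This accounts for almost all of its tail in closed form. The certificate
in~\cite{V} encloses $129$ exponentials on a grid of mesh $2^{-160}$.
Ours needs eight exponentials to eight decimal places, three logarithms,
and some square roots.

\paragraph{Proof outline.}
Section~\ref{sec:model} defines the fractional moment.
Section~\ref{sec:local} compares its responses to a new clause and to a
new one-variable constraint, and Section~\ref{sec:poisson} integrates
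this comparison. Section~\ref{sec:sites} evaluates the moment when there
are no clauses, which reduces the problem to an inequality between two
series. We check that inequality in Section~\ref{sec:certificate}.
A single conditioning, in Section~\ref{sec:transfer}, finishes the proof.

\section{The comparison model and a fractional moment}\label{sec:model}
\subsection{Clauses and sites}
Until Section~\ref{sec:transfer}, a \emph{random clause} is the
disjunction of three literals drawn independently and uniformly from all
$2n$ literals. Its variables need not be distinct.

A \emph{site} is a pair $(\ell,p)$, where $\ell$ is a literal and
$0<p<1$. Each site has its own independent coin, which makes it
\emph{active} with probability $p$. An active site requires $\ell$ to be
true, and an inactive site requires nothing. A \emph{system} $X$ is a
finite list of clauses and sites. Put
\[
 Z(X)=\Prob_{\rm coins}\bigl(\text{some assignment satisfies all clauses
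 and all active sites of }X\bigr).
\]
If $X$ has no sites, then $Z(X)$ is the indicator that $X$ is satisfiable.

We will follow $\E Z(X)^s$ for a random system $X$ and a fixed
$s\in(0,1)$. For $0\leq z\leq1$, the binomial series reads
\begin{equation}\label{eq:binomial}
 (1-z)^s=1-\sum_{h\geq1}c_hz^h,\qquad
 c_h=\frac sh\prod_{j=1}^{h-1}\Bigl(1-\frac sj\Bigr).
\end{equation}
The coefficients are positive and sum to one, so we may average the
series term by term. Moreover $c_h\leq s/h$, and $c_h/s$ increases to
$1/h$ as $s$ decreases to zero.

\subsection{The parameters}
Fix a density $\alpha>0$, probabilities $p_1,\ldots,p_r\in(0,1)$, and
weights $w_1,\ldots,w_r>0$. In the comparison model, a literal carries
$N_i\sim\Pois(w_i)$ sites of probability $p_i$, independently for each
$i$. The probability that all of these sites are inactive is the random
variable
\[
 A=\prod_{i=1}^r(1-p_i)^{N_i}.
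\]
Our bound is expressed through the quantities
\begin{gather*}
 \mu_k=\E(1-A)^k,\qquad m_h=\sum_{i=1}^rw_ip_i^h,\\
 S=\sum_{k\geq1}\frac{\mu_k^2}{k},\qquad
 T=\sum_{h\geq1}\frac{m_h^{3/2}}{h},\qquad
 \kappa=\sqrt{\frac{32}{27\alpha}}.
\end{gather*}
The sum $T$ is finite because $m_h$ decays geometrically.

\section{A cubic bound for one added constraint}\label{sec:local}
For a fixed system $X$, let $\Delta_0(X)$ be the expected change in $Z^s$
when a random clause is added. For $1\leq i\leq r$, let $\Delta_i(X)$ be
the expected change when a site $(\ell,p_i)$ is added at a uniformly
random literal $\ell$.

\begin{lemma}\label{lem:local}
Every system $X$ satisfies
\[
 \alpha\Delta_0(X)-2\sum_{i=1}^rw_i\Delta_i(X)\leq s\kappa T\,Z(X)^s.
\]
\end{lemma}
\begin{proof}
Write $Z=Z(X)$. Adding a constraint cannot increase $Z$, so both sides
vanish if $Z=0$. Otherwise, condition the coins of $X$ on the event that
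a satisfying assignment exists. Let $D$ be the resulting random set of
literals that are false in every satisfying assignment.

A new clause $\ell_1\vee\ell_2\vee\ell_3$ destroys satisfiability if and
only if all its literals lie in $D$. A new site $(\ell,p_i)$ does so if
and only if it is active and $\ell\in D$. The two additions therefore
multiply $Z$ by
\[
 1-\Prob(\ell_1,\ell_2,\ell_3\in D)
 \qquad\text{and}\qquad 1-p_i\Prob(\ell\in D),
\]
respectively. Let $D_1,D_2,\ldots$ be independent copies of $D$, and put
$Q_h=|D_1\cap\cdots\cap D_h|/(2n)$. For fixed literals,
\[
 \Prob(\ell_1,\ell_2,\ell_3\in D)^h
 =\Prob(\ell_1,\ell_2,\ell_3\in D_1\cap\cdots\cap D_h).
\]
The average of this over the three literals is $\E Q_h^3$. In the same
way, the average of $\Prob(\ell\in D)^h$ over $\ell$ is $\E Q_h$.
Hence~\eqref{eq:binomial} gives
\[
 \Delta_0=-Z^s\sum_{h\geq1}c_h\E Q_h^3,\qquad
 \Delta_i=-Z^s\sum_{h\geq1}c_hp_i^h\,\E Q_h,
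\]
and so
\[
 \alpha\Delta_0-2\sum_{i=1}^rw_i\Delta_i
 =Z^s\sum_{h\geq1}c_h\,\E\bigl[2m_hQ_h-\alpha Q_h^3\bigr].
\]
On $q\geq0$, the cubic $2m_hq-\alpha q^3$ is largest at
$q=\sqrt{2m_h/(3\alpha)}$, where it equals $\kappa m_h^{3/2}$.
The lemma now follows from $0<c_h\leq s/h$.
\end{proof}

\section{Exchanging sites for clauses at Poisson rates}\label{sec:poisson}
For $0\leq t\leq1$, let $X_t$ consist of $\Pois(t\alpha n)$ random clauses
and, for each $i$, of $\Pois(2(1-t)w_in)$ sites of probability $p_i$ at
uniformly random literals. All these choices are independent. Set
\[
 g(t)=\E Z(X_t)^s.
\]
The system $X_1$ has no sites, so $g(1)=\Prob(X_1\text{ is satisfiable})$,
whatever the value of $s$.

\begin{lemma}\label{lem:comparison}
We have $g(1)\leq e^{s\kappa Tn}g(0)$.
\end{lemma}
\begin{proof}
If $f$ is bounded and $N\sim\Pois(a)$, termwise differentiation shows that
\[
 \frac{d}{da}\E f(N)=\E[f(N+1)-f(N)].
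\]
Given the $r+1$ Poisson counts of $X_t$, the expectation of $Z^s$ lies in
$[0,1]$ and does not depend on $t$. Differentiating in each Poisson mean
and applying Lemma~\ref{lem:local}, we obtain
\[
 g'(t)=n\,\E\Bigl[\alpha\Delta_0(X_t)-2\sum_{i=1}^rw_i\Delta_i(X_t)\Bigr]
 \leq s\kappa Tn\,g(t).
\]
Thus $e^{-s\kappa Tnt}g(t)$ is nonincreasing.
\end{proof}

\section{The system without clauses}\label{sec:sites}
In $X_0$, let $A_\ell$ be the probability, over the coins, that the literal
$\ell$ has no active site. By Poisson splitting, the $2n$ random variables
$A_\ell$ are independent copies of $A$. The active sites can be satisfied
if and only if no variable $x$ has an active site at both $x$ and
$\neg x$. Consequently
\[
 Z(X_0)=\prod_x\bigl(1-(1-A_x)(1-A_{\neg x})\bigr).
\]
By independence and~\eqref{eq:binomial},
\begin{equation}\label{eq:start}
 g(0)=\Bigl(1-\sum_{k\geq1}c_k\mu_k^2\Bigr)^n
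 \leq\exp\Bigl(-n\sum_{k\geq1}c_k\mu_k^2\Bigr).
\end{equation}

\begin{proposition}\label{prop:criterion}
If $S>\kappa T$, then there is $\gamma>0$ such that
$\Prob(X_1\text{ is satisfiable})\leq e^{-\gamma n}$ for every $n\geq1$.
\end{proposition}
\begin{proof}
As $s\downarrow0$, monotone convergence gives
$s^{-1}\sum_kc_k\mu_k^2\to S$. We can therefore fix $s$, independently of
$n$, so that $\gamma=\sum_kc_k\mu_k^2-s\kappa T$ is positive. Now combine
Lemma~\ref{lem:comparison} with~\eqref{eq:start}.
\end{proof}

\section{The numerical certificate}\label{sec:certificate}
Take
\[
 \alpha=4.268,\qquad
 (p_1,p_2,p_3)=\bigl(\tfrac16,\tfrac12,\tfrac56\bigr),\qquad
 (w_1,w_2,w_3)=(3.1,\ 1.1,\ 0.12).
\]
Using Table~\ref{tab:certificate}, we show that
\begin{equation}\label{eq:goal}
 \kappa T<0.77203<S.
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{cccc@{\qquad\quad}cc}
\toprule
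$k$ & $\widetilde M_k$ & $\widetilde\mu_k$ & $u_k\geq$
    & $v_k\leq$ & $v_{k+8}\leq$\\
\midrule
1 & 0.31140322 & 0.68859678 & 0.474165 & 1.260145 & 0.000450\\
2 & 0.15123976 & 0.52843332 & 0.574127 & 0.148149 & 0.000293\\
3 & 0.09181653 & 0.42769309 & 0.046204 & 0.034701 & 0.000196\\
4 & 0.06353446 & 0.35809402 & 0.007677 & 0.011585 & 0.000135\\
5 & 0.04784498 & 0.30704352 & 0.001728 & 0.004783 & 0.000094\\
6 & 0.03821122 & 0.26800472 & 0.000450 & 0.002295 & 0.000066\\
7 & 0.03186482 & 0.23720911 & 0.000123 & 0.001234 & 0.000047\\
8 & 0.02746777 & 0.21231853 & 0.000033 & 0.000723 & 0.000033\\
\midrule
Sum & & & 1.104507 & 1.463615 & 0.001314\\
\bottomrule
\end{tabular}
\caption{The certificate. The columns $\widetilde M_k$, $\widetilde\mu_k$,
and $u_k$ are defined in Section~\ref{sec:S}, and the last two columns in
Section~\ref{sec:T}.}
\label{tab:certificate}
\end{table}

\subsection{A lower bound on \texorpdfstring{$S$}{S}}\label{sec:S}
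For real $\theta\geq0$, the Poisson generating function gives
\begin{equation}\label{eq:M}
 M_\theta:=\E A^\theta
 =\exp\bigl(3.1\,(5/6)^\theta+1.1\,(1/2)^\theta
            +0.12\,(1/6)^\theta-4.32\bigr).
\end{equation}
The entry $\widetilde M_k$ is $M_k$ to eight decimal places, with error
less than $10^{-8}$; we also put $\widetilde M_0=1$. Substituting these
entries into the expansion $\mu_k=\sum_{j=0}^k(-1)^j\binom kjM_j$ gives
$\widetilde\mu_k$. Hence
\begin{equation}\label{eq:error}
 |\mu_k-\widetilde\mu_k|\leq2^k\cdot10^{-8}.
\end{equation}

Truncating $S$ after eight terms would lose too much, so we first subtract
$1.6/(k-1)$ from $\mu_k$. Define the nonnegative numbers
\[
 u_1=\mu_1^2,\qquad
 u_k=\frac1k\Bigl(\mu_k-\frac{1.6}{k-1}\Bigr)^2\quad(k\geq2).
\]
Their lower bounds in the table come from~\eqref{eq:error}, by taking the
least favourable value of $\mu_k$ and rounding down. Expanding the squares
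shows that
\begin{equation}\label{eq:square}
 S=\sum_{k\geq1}u_k+3.2\sum_{k\geq2}\frac{\mu_k}{k(k-1)}
   -2.56\sum_{k\geq2}\frac1{k(k-1)^2}.
\end{equation}
The last two sums have closed forms. One is
\[
 \sum_{k\geq2}\frac1{k(k-1)^2}
 =\sum_{k\geq2}\Bigl(\frac1{(k-1)^2}-\frac1{k(k-1)}\Bigr)
 =\frac{\pi^2}6-1<0.6449341.
\]
For the other, take expectations in the identity
$\sum_{k\geq2}(1-A)^k/(k(k-1))=1-A+A\log A$. Since $A^\theta\log A$ is
uniformly bounded for $\theta\geq1/2$, the expectation of $A\log A$ is the
derivative of~\eqref{eq:M} at $\theta=1$. This gives
\[
 \sum_{k\geq2}\frac{\mu_k}{k(k-1)}
 =1-M_1\Bigl(1+\frac{31}{12}\log\frac65+\frac{11}{20}\log2
              +\frac1{50}\log6\Bigr)>0.4120509,
\]
because $M_1<0.31140323$ and the bracket is less than $1.8880635$.
Discarding the terms $u_k$ with $k>8$ from~\eqref{eq:square}, we conclude
that
\[
 S>1.104507+3.2\cdot0.4120509-2.56\cdot0.6449341>0.772038.
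\]

\subsection{An upper bound on \texorpdfstring{$T$}{T}}\label{sec:T}
The terms of $T$ are
\[
 v_h=\frac{m_h^{3/2}}h,\qquad
 m_h=\frac{3.1+1.1\cdot3^h+0.12\cdot5^h}{6^h}.
\]
The table lists the first sixteen, rounded up. Since
$m_{h+1}\leq\frac56m_h$ and $(5/6)^{3/2}<7/9$, the remaining terms sum to
at most $v_{16}\sum_{j\geq1}(7/9)^j=3.5\,v_{16}$. Therefore
\[
 T\leq1.463615+0.001314+3.5\cdot0.000033<1.465045.
\]
Finally $\kappa=\sqrt{32/115.236}<0.526964$, so $\kappa T<0.772026$.
This establishes~\eqref{eq:goal}.

\section{Return to a fixed number of clauses on distinct variables}
\label{sec:transfer}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=4.268$. Let $G$ be the event that $X_1$ has exactly
$\lfloor\alpha n\rfloor$ clauses and that none of them repeats a variable.
Given $G$, the formula $X_1$ has the law of $F_n(\alpha)$. By Stirling's
formula,
\[
 \Prob(G)=\Prob\bigl(\Pois(\alpha n)=\lfloor\alpha n\rfloor\bigr)
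 \Bigl(1-\frac3n+\frac2{n^2}\Bigr)^{\lfloor\alpha n\rfloor}
 \sim\frac{e^{-3\alpha}}{\sqrt{2\pi\alpha n}}.
\]
Proposition~\ref{prop:criterion} applies by~\eqref{eq:goal}, so
\[
 \Prob\bigl(F_n(\alpha)\text{ is satisfiable}\bigr)
 \leq\frac{e^{-\gamma n}}{\Prob(G)}=O\bigl(\sqrt n\,e^{-\gamma n}\bigr).
\]
The theorem follows with $c=\gamma/2$.
\end{proof}

The theorem extends to clauses sampled without replacement. Indeed,
$F_n(\alpha)$ has $O(n^2)$ pairs of clauses, and each pair coincides with
probability $O(n^{-3})$. Conditioning on distinct clauses thus costs only
a factor $1+O(1/n)$.

\section{Relation to the energy formulation}
We close by explaining why several steps of the earlier proof disappear;
nothing above depends on this discussion. Vorobyev~\cite{V} interpolates
$\E\log Z_y$, where $Z_y$ is the average over the coins of $e^{-yE}$ and
$E$ is the least number of violated constraints. Our $Z$ is the limit of
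$Z_y$ as $y\to\infty$. One cannot interpolate $\E\log Z$, because $Z=0$
with positive probability once clauses are present. Keeping $y$ finite
avoids this difficulty, but yields a bound on the mean of $E$. That mean
must then be transferred to a fixed clause count and turned into a
probability by a variance estimate.

The cubic comparison, however, needs only that the nonconstant Taylor
coefficients of $\log(1-z)$ are negative. The function $(1-z)^s$ shares
this property. In addition, $Z^s$ is bounded, and it equals $Z$ when $Z$
is an indicator. The resulting criterion is no weaker, since
$c_h/s\to1/h$ recovers the coefficients of the logarithm.

\section{LLM contribution and verification}
A large language model produced the argument, the certificate, and the
text. The arithmetic was carried out without running software, and each
number can be recomputed from the formulas in
Section~\ref{sec:certificate}. Unlike the proof in~\cite{V}, this one has
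not been formalized in a proof assistant.

\end{document}
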